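\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\title{Sharp limits to the distributional robustness of equivariant minimax
estimators of regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
Consider the linear model with $p\ge3$ coefficients, $n$ residual degrees of
freedom, unknown scale and invariant quadratic loss. The standard sufficient
conditions for minimaxity are the same for all spherically symmetric errors. We
show that minimaxity itself depends on the error distribution, and find
asymptotically by how much. Over all rotation and scale equivariant estimators
that are minimax under normality, and all spherical errors with finite variance,
the largest ratio of the risk to that of least squares is
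$1+\{c+o(1)\}p^{-1}(p-2)^{1/2}(n\log n)^{-1/4}$ as $n\to\infty$ with $p$ fixed,
for an explicit $c\approx1.155$. When $p/(p+n)\to\gamma\in(0,1)$, the ratio has
an explicit limit greater than one. The uniform distribution on a ball attains
both bounds asymptotically. For every $p\ge3$ and $n\ge1$, robustness already
fails within the generalized Bayes family of Maruyama and Strawderman (2009).
\end{abstract}

\section{Introduction}
Let $Y=A\beta+\epsilon$, where $A$ is a known $N\times p$ matrix of rank
$p\ge3$ and $n=N-p\ge1$. The error has density
$\sigma^{-N}f(\|\epsilon\|^2/\sigma^2)$, with finite variance and unknown
$\sigma$. An estimate $\tilde\beta$ incurs the loss
$\|A(\tilde\beta-\beta)\|^2/\sigma^2$. A rotation of $Y$ gives the canonical
form, in which we observe
\[
X=\theta+U\in\mathbb R^p,\qquad Z\in\mathbb R^n,
\]
with $(U,Z)$ distributed as $\epsilon$, and estimate $\theta$ under the loss
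$\|\delta-\theta\|^2/\sigma^2$. Write $R_f$ for the risk. The least squares
estimator $X$ has constant risk and is minimax, so the minimax estimators are
those whose risk never exceeds that of $X$. Put $S=\|Z\|^2$ and $W=\|X\|^2/S$.
The estimators equivariant under changes of scale and under rotations of $X$ and
of $Z$ are
\begin{equation}\label{form}
\delta_\phi=\{1-\phi(W)/W\}X,
\end{equation}
with $\phi$ a real Borel function. All our results concern this class.

Suppose $\phi$ is continuously differentiable, with $\phi$ and $w\phi'(w)$
bounded, and let
\begin{equation}\label{Psi}
\Psi(w)=\frac{\phi(w)}{w}\{(n+2)\phi(w)-2(p-2)\}-4\phi'(w)\{1+\phi(w)\}.
\end{equation}
Theorem 2.1 of Maruyama and Strawderman (2009) rests on the identity
\begin{equation}\label{identity}
R_f(\theta,\sigma^2,\delta_\phi)-R_f(\theta,\sigma^2,X)=E^{\bar f}[\Psi(W)].
\end{equation}
Here $E^{\bar f}$ denotes integration with $f$ replaced by
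$\bar f(t)=\frac12\int_t^\infty f$, which equals $f$ in the normal case. Thus
$\Psi\le0$ gives minimaxity for every $f$ at once. Robustness of this kind is
due to Cellier, Fourdrinier and Robert (1989) and Cellier and Fourdrinier
(1995); see also Kubokawa and Srivastava (2001) and the survey of Brandwein and
Strawderman (2012). It was established for generalized Bayes estimators by
Maruyama (2003), Maruyama and Strawderman (2005, 2009, 2020) and Fourdrinier and
Strawderman (2010). The 2009 paper showed that it extends to some of them with
non-monotone $\phi$.

The strongest possible extension would say that every $\delta_\phi$ that is
minimax under normality is minimax for all $f$. The results just cited do not
decide this, since they transfer a sufficient condition. Let $\mathcal M$ be the
set of all $\phi$ for which $\delta_\phi$ is minimax under normality, and define
\[
K(p,n)=\sup_{\phi\in\mathcal M}\ \sup_f\ \sup_{\theta,\sigma}\
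\frac{R_f(\theta,\sigma^2,\delta_\phi)}{R_f(\theta,\sigma^2,X)}.
\]
The extension in question is $K(p,n)=1$. We know of no earlier nontrivial bound
on $K(p,n)$ in either direction.

Section 2 proves that $K(p,n)>1$ always, using the priors of Maruyama and
Strawderman (2009). Section 3 shows that, for fixed $p$ and $n\to\infty$,
\begin{equation}\label{fixed}
K(p,n)-1\sim\frac4p\sqrt{\frac{(p-2)\kappa}{\pi}}\,(n\log n)^{-1/4},
\qquad \kappa=\max_{\Omega>0}\Omega J(\Omega),
\end{equation}
where $J(\Omega)=\int_\Omega^\infty\omega^2e^{-\omega^2}d\omega$. So normal
minimaxity alone, with no assumption on the shape of $\phi$, implies approximate
minimaxity for all $f$, but the error decays very slowly. Section 4 shows that
the error does not decay when $p/N\to\gamma\in(0,1)$. In that case
\begin{equation}\label{proportional}
K(p,n)\to\max_{0\le y\le1}\left\{y+(1-y)
\sqrt{\frac{1-(1-\gamma)y^2}{1-(1-\gamma^2)y^2}}\right\}>1.
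\end{equation}
Numerically $\kappa\approx0.262$, and the largest value of \eqref{proportional}
is about $1.031$, near $\gamma=0.37$.

By equivariance we take $\sigma=1$, $\mathrm{Cov}(U,Z)=I_N$ and
$\theta=(\rho,0,\dots,0)'$ with $\rho\ge0$. Let $\Delta(\rho)$ be the risk of
$\delta_\phi$ minus $p$ under normal errors. A superscript $\circ$ refers to
errors uniform on the sphere of radius $\sqrt N$, and $\bullet$ to errors
uniform on the ball of radius $\sqrt{N+2}$. Every spherical error is a point of
the sphere times an independent factor $r$ with $Er^2=1$, and its risk
difference is $E[r^2\Delta^\circ(\rho/r)]$. Hence
\begin{equation}\label{sandwich}
\sup_{\phi\in\mathcal M,\,\rho}\Delta^\bullet(\rho)\le p\{K(p,n)-1\}
\le\sup_{\phi\in\mathcal M,\,\rho}\Delta^\circ(\rho).
\end{equation}
The normal law is a scale mixture of spheres and also of balls:
\begin{equation}\label{mixture}
\Delta(\rho)=E[r_N^2\Delta^\circ(\rho/r_N)]
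=E[r_{N+2}^2\Delta^\bullet(\rho/r_{N+2})],\qquad r_k^2\sim\chi^2_k/k.
\end{equation}
We write $g_v$ for the $N(0,v)$ density, $g=g_1$, and
$\hat k(\omega)=\int e^{-i\omega x}k(x)dx$.

\section{Generalized Bayes estimators whose minimaxity is not robust}
The normal theory generalized Bayes estimators of Maruyama and Strawderman
(2009) have hyperparameters $a,b,e$ and
\begin{equation}\label{GB}
\phi(w)=w\,\frac{\int_0^1\lambda^{j}(1-\lambda)^b(1+w\lambda)^{-k}d\lambda}
{\int_0^1\lambda^{j-1}(1-\lambda)^b(1+w\lambda)^{-k}d\lambda},
\end{equation}
where $j=p/2+a+1>0$, $k=N/2+e+2$ and $b>-1$. We recall three facts.
\begin{itemize}
\item If $b\ge0$ and $\alpha=j/(k-j-1)$ lies in $(0,2(p-2)/(n+2)]$, the
estimator is minimax for all $f$ (Theorem 3.1 and Corollary 2.1 of that paper).
\item If $a=-b-2$, it is generalized Bayes, for one and the same prior, under
every $f$ with $\int_0^\infty t^{N/2-a+e}f(t)dt<\infty$ (Section 4 of that
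paper).
\item If $e=-1$, $-2<a\le-1$ and $n\ge2$, it is admissible among all estimators
under normality (Maruyama and Strawderman, 2023, Theorem 1.1).
\end{itemize}
Neither of the last two properties makes normal minimaxity robust.

\begin{thm}\label{thmGB}
Let $p\ge3$ and $n\ge1$. In each of the following cases there is $b\in(-1,0)$
such that the estimator given by \eqref{GB} is minimax for normal errors and is
not minimax for errors uniform on a ball.
\begin{enumerate}[(i)]
\item $e=-1$, and $a\in(-2,-1]$ is fixed with
$(p+2a+2)(n+2)<2(p-2)(n-2a-2)$. This inequality holds for all $a$ near $-2$.
\item $a=-b-2$, and $e$ is fixed with $p(n+2)\le2(p-2)(n+2e+2)$.
\end{enumerate}
\end{thm}

\begin{proof}
In both cases $0<\alpha<2(p-2)/(n+2)$ for all $b\in(-1,0]$. Write $\Delta_b$ for
the normal risk difference. Since $0<\phi(w)/w<1$, it is jointly continuous in
$(b,\rho)$, and $\Delta_b(0)<0$.

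We first control large $\rho$. Let
$I(j,k)=\int_0^wt^{j-1}(1-t/w)^b(1+t)^{-k}dt$. The part over $[w/2,w]$ is
$O(w^{j-k})$. So, as $w\to\infty$, $I(j,k)$ tends to the beta integral
$\mathrm B(j,k-j)$, locally uniformly in $0<j<k$ and $b>-1$. Therefore
\begin{align*}
\phi(w)&=\frac{I(j+1,k)}{I(j,k)}\to\alpha,\\
\frac{w\phi'(w)}{\phi(w)}&=1-k\frac{I(j+2,k+1)}{I(j+1,k)}
+k\frac{I(j+1,k+1)}{I(j,k)}\to0.
\end{align*}
For $b$ in a compact subset of $(-1,0]$, it follows that $w\Psi(w)$ is uniformly
bounded, and is below a negative constant for $w\ge w_0$, say. Now
\begin{equation}\label{cone}
W\le w_0\quad\text{implies}\quad\rho^2\le(1+w_0)(\|U\|^2+S).
\end{equation}
By H\"older's inequality $E[W^{-1};W\le w_0]=o(\rho^{-2})$, whereas
$EW^{-1}\ge n/(p+\rho^2)$. By \eqref{identity}, $\Delta_b(\rho)<0$ for all large
$\rho$, uniformly on the compact set. For the ball $\bar f$ has bounded support,
so \eqref{cone} also gives $\Delta_b^\bullet(\rho)<0$ for all large $\rho$.

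As $b\downarrow-1$ we have $\phi(w)/w\to1$ and $\Delta_b(\rho)\to\rho^2-p$. The
set of $b\in(-1,0]$ giving normal minimaxity is thus closed, nonempty and
bounded away from $-1$. Let $b_*$ be its least element. There are
$b_i\uparrow b_*$ and $\rho_i$ with $\Delta_{b_i}(\rho_i)>0$. The $\rho_i$ are
bounded, so $\Delta_{b_*}(\rho_*)=0$ at a limit point $\rho_*$, which must be
positive. By \eqref{mixture},
\[
E[r_{N+2}^2\Delta^\bullet_{b_*}(\rho_*/r_{N+2})]=0.
\]
The integrand is negative for small $r_{N+2}$, so $\Delta^\bullet_{b_*}$ is
positive somewhere. In particular $b_*\ne0$.
\end{proof}

\section{The largest risk for a fixed number of coefficients}
We begin with a reduction to one dimension, valid for every spherical error.
Put $m=N-1$ and
\[
\tau^2=\frac{\|U\|^2-U_1^2+S}{m},\qquad V=\frac{\rho+U_1}{\tau},\qquad
\xi=\frac{\|U\|^2-U_1^2}{\tau^2}.
\]
Then $1-\xi/m$ has the $\mathrm{Beta}(n/2,(p-1)/2)$ law and is independent of
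$(U_1,\tau)$. Also
\begin{equation}\label{factor}
S=\tau^2(m-\xi),\qquad 1+W=\frac{1+V^2/m}{1-\xi/m}.
\end{equation}
Let $h=\phi(W)/W$ and $D=hX$. Averaging over $\xi$ with $V=v$ fixed, define
\[
G(v)=E[h^2(v^2+\xi)],\qquad F(v)=E[hv],\qquad H(v)=E[h\xi].
\]
These functions do not depend on the error law. We have
$E[\|D\|^2\mid U_1,\tau]=\tau^2G(V)$. Where this is finite, the loss difference
$\|D\|^2-2D'U$ has conditional mean
\begin{equation}\label{conditional}
\tau^2\{G(V)-2H(V)\}-2\tau U_1F(V).
\end{equation}

For the rest of this section $p$ is fixed, $n$ is large and $\ell=\log n$. In
the three lemmas $\phi\in\mathcal M$, constants $C$ depend only on $p$, and all
estimates are uniform in $\phi$ and in the stated range of $\rho$. Since
$E\xi\le p$ and $E\xi^2\le p^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
F(v)^2\le G(v),\qquad H(v)^2\le CG(v)/(1+v^2).
\end{equation}

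The first lemma says how little a normal minimax estimator can differ from $X$.
Part (i) is the information inequality argument of Hodges and Lehmann (1951), in
the radial form used by Stein (1956).

\begin{lemma}\label{budget}
\begin{enumerate}[(i)]
\item Under normality $B(\rho)=\theta'ED$ satisfies $0\le B\le2(p-2)$.
\item $\int_{|v|\ge x}G(v)dv\le C/(1+x)$ for $x\ge0$.
\item $x\int_{|v-x|\le x^{3/4}}G(v)dv\le4(p-2)+o(1)$ as $\min(x,n)\to\infty$.
\item $G(v)\le Cn/\{|v|(1+|v|)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(\rho)=E\|D\|^2$ under normality. The triangle inequality gives $q\le4p$.
The field $\theta\mapsto ED=B(\rho)\theta/\rho^2$ is smooth, and differentiation
under the integral shows that its divergence is $E[D'U]$. Hence minimaxity gives
\begin{equation}\label{information}
B^2/\rho^2\le q\le2\rho^{1-p}(\rho^{p-2}B)'.
\end{equation}
So $\rho^{p-2}B$ is nondecreasing from $0$, and $2\rho B'\ge B\{B-2(p-2)\}$. If
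$B$ ever exceeded $2(p-2)$, then from that point on $(1/B)'\le-c/\rho$ for some
$c>0$, contradicting $B>0$. This proves (i).

Integrating \eqref{information} now gives
$\int_0^{R}q\rho^{p-1}d\rho\le4(p-2)R^{p-2}$. Since
$q(\rho)=\int G(v)E[\tau^3g(\tau v-\rho)]dv$, we get for $0<\rho_1<\rho_2$
\[
\int G(v)E[\tau^3;\rho_1\le\tau v-U_1\le\rho_2]\,dv
=\int_{\rho_1}^{\rho_2}q\,d\rho\le4(p-2)\frac{\rho_2^{p-2}}{\rho_1^{p-1}}.
\]
Take $\rho_1=x/2$ and $\rho_2=4x$ with $x\ge1$. The expectation is bounded below
for $v\in[x,2x]$, so $\int_x^{2x}G\le C/x$. Also $q(0)\le4p$ gives
$\int_{-1}^1G\le C$. As $G$ is even, summing over dyadic intervals proves (ii).
Next take $\rho_1=(1-\eta)x$ and $\rho_2=(1+\eta)x$. The expectation tends to
one uniformly for $|v-x|\le x^{3/4}$. Letting $\eta\downarrow0$ proves (iii).

By \eqref{factor}, with $y=1+v^2/m$, $G(v)$ is a constant multiple of
\[
y^{n/2+1}\int_{y-1}^\infty\Bigl(1-\frac y{1+w}\Bigr)^{(p-3)/2}
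\frac{\phi(w)^2}{w(1+w)^{n/2+2}}\,dw.
\]
The integral is nonincreasing in $y$. Hence $G(v)\le(v/v_1)^{n+2}G(v_1)$ for
$0<v_1<v$. Average over $\{1-1/(2n)\}v<v_1<v$ and use (ii) to obtain (iv).
\end{proof}

In particular $\|G\|_1$, $\|F\|_2$ and $\|H\|_2$ are bounded. Define
\[
\Lambda=(G-2H)*g-2F*g'.
\]
Splitting the convolution integrals at $v=\rho/2$ and using \eqref{CS} and Lemma
\ref{budget}(ii), we find
\begin{equation}\label{Lambda}
|(G-2H)*g(\rho)|\le\frac C{1+\rho},\qquad
|\Lambda(\rho)|+|\Lambda'(\rho)|\le\frac C{\sqrt{1+\rho}}.
\end{equation}

\begin{lemma}\label{sphere}
\begin{enumerate}[(i)]
\item If $\rho\le\ell\sqrt n$, then
$\Delta^\circ(\rho)=\Lambda(\rho)+O(\ell^4/\sqrt n)$.
\item If $\rho\le\sqrt n/\ell$ or $\rho\ge\ell\sqrt n$, then
$\Delta^\circ(\rho)\le Cn^{-1/4}\ell^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the sphere $U_1$ has density $g^\circ(u)\propto(1-u^2/N)^{(N-3)/2}$, which is
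at most an absolute constant times $e^{-u^2/8}$. Given $U_1=u$,
\[
\tau^2=\frac{N-u^2}{m},\qquad V=v(u)=\frac{\rho+u}{\tau},\qquad
v'(u)=\frac{N+\rho u}{\tau(N-u^2)}.
\]
Note that $\sqrt N-|u|\ge(N-u^2)/(2\sqrt N)$. If $\rho\le\sqrt N$, this gives
$v'\ge1/(2\tau)\ge1/3$, so $\int G(v(u))du\le C$. If $\rho>\sqrt N$, it gives
$V\ge\tau/2$, so $\tau^2G(V)\le Cn$ by Lemma \ref{budget}(iv). In either case
\begin{equation}\label{tail}
E^\circ[\|D\|^2;|U_1|>\ell]\le Cne^{-\ell^2/8}=O(n^{-2}).
\end{equation}
By Cauchy--Schwarz, this event contributes $O(1/n)$ to $\Delta^\circ$.

For $\rho\le\ell\sqrt n$ and $|u|\le\ell$ we have
\begin{gather*}
\tau=1+O(\ell^2/n),\qquad g^\circ(u)=g(u)+O(\ell^4/n),\\
v(u)=\rho+u+O(\ell^3/\sqrt n),\qquad v'(u)=1+O(\ell^2/\sqrt n).
\end{gather*}
Integrate \eqref{conditional} over $|u|\le\ell$ and change the variable to $v$.
The new range has length $O(\ell)$ and contains $[\rho-\ell/2,\rho+\ell/2]$. On
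it, the kernels $\tau^2g^\circ/v'$ and $\tau ug^\circ/v'$ differ from
$g(\rho-v)$ and $g'(\rho-v)$ by $O(\ell^3/\sqrt n)$. The bounds on $\|G\|_1$,
$\|F\|_2$ and $\|H\|_2$ now give (i).

Let $\rho\le\sqrt n/\ell$. For $|r-1|\le1/2$, (i) and \eqref{Lambda} give
\[
\Delta^\circ(\rho/r)\ge\Lambda(\rho)-C\sqrt\rho\,|r-1|-C\ell^4/\sqrt n.
\]
For other $r$ use $\Delta^\circ\ge-p$. Inserting these bounds in
$E[r_N^2\Delta^\circ(\rho/r_N)]\le0$ yields
$\Lambda(\rho)\le C(\sqrt\rho+\ell^4)/\sqrt n$, which proves (ii) in this range.

Finally let $\rho\ge\ell\sqrt n$, so that $V\ge\rho/2$ when $|u|\le\ell$. If
$\rho\le n/(2\ell)$, then $v'\ge1/3$ there, and
$E^\circ[\|D\|^2;|U_1|\le\ell]\le C/\rho$ by Lemma \ref{budget}(ii). Otherwise
this expectation is at most $C\ell^2/n$ by Lemma \ref{budget}(iv). With
\eqref{tail} we get $q^\circ=E^\circ\|D\|^2\le C/(\ell\sqrt n)$. It remains to
note that $\Delta^\circ\le q^\circ+2\sqrt{pq^\circ}$.
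\end{proof}

In the remaining range only $F*g'$ matters. Under normality the noise in the
estimated scale smooths $F$ further. The bound on the bias therefore controls
the low frequencies of $F$ but not the high ones. We separate the two by the
frequency cutoff familiar from Gaussian deconvolution (Carroll and Hall, 1988).

\begin{lemma}\label{deconvolution}
If $\sqrt n/\ell\le\rho\le\ell\sqrt n$, then
\[
|F*g'(\rho)|\le\bigl\{2\sqrt{(p-2)\kappa/\pi}+o(1)\bigr\}(n\ell)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Under normality $\tau^2\sim\chi^2_m/m$. A standardized sum of $m$ independent
copies of a variable with finite third moment is within $O(m^{-1/2})$ of
$N(0,1)$ in the $L^1$ Wasserstein distance (Esseen, 1958). By a Taylor
expansion, $\tau$ can therefore be coupled with $\zeta\sim N(0,1)$ so that
\begin{equation}\label{coupling}
E\bigl|1/\tau-1-\zeta/\sqrt{2n}\bigr|\le C/n.
\end{equation}
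Since $\|\tau^2g(\tau\,\cdot)-g\|_2\le C(1+\tau)|\tau-1|$, for $t>0$ we have
\[
\frac{B(t)}t=\int F(v)E[\tau^2g(\tau v-t)]dv=E[F*g(t/\tau)]+O(n^{-1/2}).
\]
The function $F*g$ is bounded and Lipschitz. Put $s=\rho/\sqrt{2n}$ and
$t=\rho+x$ with $|x|\le\rho/2$. By \eqref{coupling},
$E|t/\tau-t-s\zeta|\le C(\ell+|x|)/\sqrt n$. Lemma \ref{budget}(i) then gives
\begin{equation}\label{smoothed}
|F*g_{1+s^2}(\rho+x)|\le C\ell(1+|x|)/\sqrt n.
\end{equation}
This also holds for $|x|>\rho/2$, because the left side is bounded.

Let $\Omega=\sqrt{n\ell}/\rho$. Then $\ell^{-1/2}\le\Omega\le\ell^{3/2}$ and
$e^{s^2\Omega^2/2}=n^{1/4}$. Fix $\eta\in(0,1/2)$ and a smooth even function
$\chi$ with values in $[0,1]$, equal to one on $[0,1-2\eta]$ and to zero on
$[1-\eta,\infty)$. Write $g'=g_{1+s^2}*k_1+k_2$, where
\[
\hat k_1(\omega)=i\omega e^{s^2\omega^2/2}\chi(\omega/\Omega),\qquad
\hat k_2(\omega)=i\omega e^{-\omega^2/2}\{1-\chi(\omega/\Omega)\}.
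\]
By Cauchy--Schwarz and Plancherel's theorem,
\[
\int(1+|x|)|k_1(x)|dx\le C(\|\hat k_1\|_2+\|\hat k_1''\|_2)
\le C_\eta\ell^Cn^{(1-\eta)^2/4}.
\]
By \eqref{smoothed}, $F*g_{1+s^2}*k_1(\rho)=o((n\ell)^{-1/4})$.

Next, $\|k_2\|_2^2\le J((1-2\eta)\Omega)/\pi$ and
$\|xk_2\|_2\le\|\hat k_2'\|_2\le C_\eta$. Split the integral $F*k_2(\rho)$ at
$|v-\rho|=\rho^{3/4}$. Lemma \ref{budget}(iii) and \eqref{CS} give
\[
|F*k_2(\rho)|\le\left\{\frac{4(p-2)+o(1)}{\rho}\cdot
\frac{J((1-2\eta)\Omega)}{\pi}\right\}^{1/2}+C_\eta\rho^{-3/4}.
\]
The last term is $o((n\ell)^{-1/4})$. In the first, $1/\rho=\Omega/\sqrt{n\ell}$
and $\Omega J((1-2\eta)\Omega)\le\kappa/(1-2\eta)$. Let $n\to\infty$ and then
$\eta\downarrow0$.
\end{proof}

We now show that this bound is attained. The estimator combines a monotone
shrinkage function, rising across nearly the whole minimax range, with a local
oscillation. The rise pays for the squared size of the oscillation. The cross
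term due to the oscillation averages out under normality, but not on the ball.

\begin{thm}\label{thmfixed}
For fixed $p\ge3$ and $n\to\infty$, \eqref{fixed} holds. It remains true if, in
the definition of $K(p,n)$, the error is restricted to be uniform on a ball.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{sandwich}, \eqref{Lambda} and Lemmas
\ref{sphere} and \ref{deconvolution}.

For the lower bound fix $\Omega>0$ and a real Schwartz function $\psi$ with
$\|\psi\|_2^2<4(p-2)$ whose Fourier transform has compact support in
$\{|\omega|>\Omega\}$. Constants may now depend on $\Omega$ and $\psi$. Put
\[
\rho_0=\frac{\sqrt{n\ell}}{\Omega},\qquad
3\varepsilon=2(p-2)-\frac{\|\psi\|_2^2}2,\qquad\mu(x)=\frac1{\pi(1+x^2)}.
\]
With $t=\sqrt{nw}$ and $x=t-\rho_0$, define $n\phi(w)=P(t)=M(t)+t\,d(t)$, where
\[
M(t)=\varepsilon+\int_{-\infty}^x\{\psi(u)^2/2+\varepsilon\mu(u)\}du,\qquad
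d(t)=\rho_0^{-1/2}\psi(x).
\]
Thus $\varepsilon\le M\le2(p-2)-\varepsilon$. Both $\phi$ and $w\phi'$ are
bounded, so \eqref{identity} applies.

We first show that $\phi\in\mathcal M$ for large $n$. From \eqref{Psi},
\begin{align*}
t\Psi&=\frac Pt\{(1+2/n)P-2(p-2)\}-2P'(1+P/n)\\
&=\frac Mt\{(1+2/n)M-2(p-2)\}+(td^2-2M')-2td'\\
&\qquad+\bigl[\,2(1+2/n)Md-2(p-1)d+2td^2/n-2PP'/n\,\bigr].
\end{align*}
Since $t\le\rho_0(1+|x|)$, we have $|P|\le C\sqrt{\rho_0}$ and
$|P'|\le C\sqrt{\rho_0}\,\mu(x)$. The term in square brackets is therefore
$O(\rho_0^{-1/2}+\rho_0/n)\mu(x)$, uniformly in $t>0$. Also
$td^2-2M'=x\psi(x)^2/\rho_0-2\varepsilon\mu(x)$. Write $\hat\sigma^2=S/n$ and
$T=\|X\|/\hat\sigma$. For large $n$ and all $\rho$ we obtain
\begin{equation}\label{threeterms}
\Delta(\rho)\le-\frac{\varepsilon^2}{2}ET^{-2}
-\varepsilon E\frac{\mu(T-\rho_0)}{T}-\frac2{\sqrt{\rho_0}}E\psi'(T-\rho_0).
\end{equation}

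Choose $\Omega_1>\Omega$ with $\hat\psi=0$ on $[-\Omega_1,\Omega_1]$, and
$\lambda>0$ with $12\lambda<\min(1,\Omega_1^2/\Omega^2-1)$. Suppose
$|\rho-\rho_0|\le n^\lambda$, and let $s=\rho/\sqrt{2n}$. Use \eqref{coupling}
for $\hat\sigma$, with $(\hat\sigma,\zeta)$ independent of $X$, together with
$E\bigl|\|X\|-\rho-U_1\bigr|\le C/\rho$. This gives
$E|T-\rho-U_1-s\zeta|\le C\sqrt{\ell/n}$. Hence
\begin{align*}
|E\psi'(T-\rho_0)|&\le|\psi'*g_{1+s^2}(\rho-\rho_0)|+C\sqrt{\ell/n}\\
&\le Ce^{-s^2\Omega_1^2/2}+C\sqrt{\ell/n}=O(n^{-1/4-3\lambda}),
\end{align*}
because $s^2\Omega^2/2\sim\ell/4$. On the other hand $|T-\rho_0|\le2n^\lambda$
with probability tending to one, so
$E[\mu(T-\rho_0)/T]\ge cn^{-2\lambda}/\rho_0$ with $c>0$. As
$\sqrt{\rho_0}=O((n\ell)^{1/4})$, the second term of \eqref{threeterms}
outweighs the third.

Suppose next that $|\rho-\rho_0|>n^\lambda$. On the event
$|T-\rho_0|>n^\lambda/2$, the rapid decay of $\psi'$ gives
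$2\rho_0^{-1/2}|\psi'(T-\rho_0)|\le\varepsilon\mu(T-\rho_0)/T$ for large $n$.
On the complementary event,
\[
|\rho-\rho_0|/2\le|\rho-T|\le\|U\|+2\rho_0|\hat\sigma-1|.
\]
By Markov's inequality this has probability at most
$C_k\ell^{k/2}|\rho-\rho_0|^{-k}$ for every $k$. If $(k-2)\lambda>1$, that bound
is $o(1)/(p+\rho^2)$ uniformly in this range. Since $ET^{-2}\ge1/(p+\rho^2)$,
\eqref{threeterms} is again negative. Thus $\phi\in\mathcal M$.

Now take errors uniform on the ball and $\rho=\rho_0$. Then $U$ converges in law
to $N_p(0,I)$ and $\|U\|^2+S=N+O_P(1)$. Hence $\hat\sigma=1+O_P(1/n)$, and both
$T-\rho_0$ and $X'U/\|X\|$ equal $U_1+o_P(1)$. Moreover $\hat\sigma$ is bounded
and $\|U\|\le\sqrt{N+2}=o(\rho_0)$, so $1/T\le C/\rho_0$. The variable
\[
\sqrt{\rho_0}\,D'U=\{\psi(T-\rho_0)+\sqrt{\rho_0}\,M(T)/T\}\,
\hat\sigma X'U/\|X\|
\]
is thus bounded by $C\|U\|$, and its mean tends to $\int\psi(u)ug(u)du$. Since
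$\Delta^\bullet\ge-2E^\bullet[D'U]$,
\[
\liminf_{n\to\infty}\,(n\ell)^{1/4}\Delta^\bullet(\rho_0)
\ge2\sqrt\Omega\int\psi g'.
\]
By Plancherel's theorem, the supremum of $\int\psi g'$ over the permitted $\psi$
is $\{4(p-2)J(\Omega)/\pi\}^{1/2}$. Maximizing over $\Omega$ and using
\eqref{sandwich} finishes the proof.
\end{proof}

\section{The largest risk for a proportional number of coefficients}
Throughout this section $N\to\infty$ and $p/N\to\gamma\in(0,1)$. We compare
$\delta_\phi$ with the James--Stein estimator $\delta_{JS}$, for which $\phi$ is
the constant $c_0=(p-2)/(n+2)$. Put
\[
y=\frac{\rho^2}{p+\rho^2},\qquad Q(\rho)=\frac1pE\|\delta_\phi-\delta_{JS}\|^2,
\]
and define $Q^\circ$ and $Q^\bullet$ in the same way.

\begin{lemma}\label{pythagoras}
Uniformly in $\rho$ and $\phi$ with $Q(\rho)<\infty$,
\[
1+\Delta(\rho)/p=y+Q(\rho)+o(1)\{1+Q(\rho)\}.
\]
The same holds for the sphere and for the ball.
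\end{lemma}

\begin{proof}
Under each of the three laws, and along any sequence of values of $\rho$,
\[
\frac{\|U\|^2}p\to1,\quad\frac{c_0S}p\to1,\quad\frac{\|X\|^2}{p+\rho^2}\to1,
\quad\frac{X'U-p}{\sqrt{p(p+\rho^2)}}\to0
\]
in probability. Hence $\|\delta_{JS}-\theta\|^2/p=y+o_P(1)$. The component of
$\delta_{JS}-\theta$ along $X$ is $(X'U-c_0S)/\|X\|=o_P(\sqrt p)$. The density
of $U$ is radially nonincreasing, so Anderson's (1955) inequality gives
$E\|X\|^{-8}\le E\|U\|^{-8}=O(p^{-4})$. Thus
$\|\delta_{JS}-\theta\|\le\|U\|+c_0S/\|X\|$ has fourth moment $O(p^2)$. It
follows that $\delta_{JS}$ has risk $py+o(p)$, and that the component along $X$
has second moment $o(p)$. As $\delta_\phi-\delta_{JS}$ is parallel to $X$, the
cross term in the risk of $\delta_\phi$ is $o(p)\sqrt Q$.
\end{proof}

We next write $Q$ as a convolution. We have
$\|\delta_\phi-\delta_{JS}\|^2=S\{\phi(W)-c_0\}^2/W$. In \eqref{factor}, the
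weight $S$ turns the law of $1-\xi/m$ into $\mathrm{Beta}(n/2+1,(p-1)/2)$. Under
this law $-\sqrt N\log(1-\xi/m)$ has density proportional to
\[
e^{-(n/2+1)t/\sqrt N}(1-e^{-t/\sqrt N})^{(p-3)/2},\qquad t>0.
\]
This density is log-concave, with mode $t_0=\sqrt N\log\{m/(n+2)\}$. Let $k$ be
its translate with mode $0$. The second derivative of $\log k$ tends locally
uniformly to $-1/v_*$, where $v_*=2\gamma/(1-\gamma)$. With log-concavity this
gives
\begin{equation}\label{local}
\sup_ze^{|z|}|k(z)-g_{v_*}(z)|\to0.
\end{equation}
Define $x(v)=\sqrt N\log(1+v^2/m)$ and
\[
\nu(z)=\frac np\,\frac{\{\phi(w)-c_0\}^2}{w}\quad\text{at }
z=\sqrt N\log(1+w)-t_0,
\]
with $\nu(z)=0$ for $z\le-t_0$. Then, under each error law,
\begin{equation}\label{convolution}
Q(\rho)=E[\tau^2\Gamma(x(V))],\qquad\Gamma(x)=\int k(z-x)\nu(z)dz.
\end{equation}

\begin{lemma}\label{CLT}
Let $\rho$ vary so that $y\to y_0\in[0,1]$, and put
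\[
u=\frac{\gamma y_0}{1-(1-\gamma)y_0},\qquad v_0=v_*+4u(1-u),\qquad
v_1=v_0+2u^2.
\]
\begin{enumerate}[(i)]
\item $x(V)-x(\rho)$ converges in law to $N(0,v_1-v_*)$ under normality, and to
$N(0,v_0-v_*)$ for the sphere and the ball.
\item If the integrals of $\nu$ over intervals of unit length are uniformly
bounded, then $Q(\rho)=\nu*g_{v_1}(x(\rho))+o(1)$, while $Q^\circ(\rho)$ and
$Q^\bullet(\rho)$ equal $\nu*g_{v_0}(x(\rho))+o(1)$.
\item $v_1/v_0=\{1-(1-\gamma)y_0^2\}/\{1-(1-\gamma^2)y_0^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho^2/(m+\rho^2)\to u$ and
\[
\frac{m+V^2}{m+\rho^2}-1
=\frac{2\rho U_1+U_1^2-\rho^2(\tau^2-1)}{\tau^2(m+\rho^2)}.
\]
In all three cases $U_1$ is asymptotically $N(0,1)$. Under normality
$\sqrt N(\tau^2-1)$ is independent of $U_1$ and asymptotically $N(0,2)$. For the
sphere and the ball it tends to zero. This proves (i). Under the assumption of
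(ii), \eqref{local} shows that $\Gamma-\nu*g_{v_*}\to0$ uniformly. The functions
$\nu*g_{v_*}$ are uniformly bounded and Lipschitz, and $E|\tau^2-1|\to0$, so
(ii) follows from (i). Finally, with
$L=2\gamma/[(1-\gamma)\{1-(1-\gamma)y_0\}^2]$, substitution gives
$v_1=L\{1-(1-\gamma)y_0^2\}$ and $2u^2=L\gamma(1-\gamma)y_0^2$, which is (iii).
\end{proof}

\begin{thm}\label{thmprop}
If $N\to\infty$ and $p/N\to\gamma\in(0,1)$, then \eqref{proportional} holds. It
remains true if $\phi$ is restricted to be positive and bounded and the error to
be uniform on a ball.
\end{thm}

\begin{proof}
For the upper bound take any sequence of $\phi\in\mathcal M$ and $\rho$. Passing
to a subsequence, assume $y\to y_0$ and $x(\rho)\to x_0\in[0,\infty]$. By
\eqref{sandwich} and Lemmas \ref{pythagoras} and \ref{CLT}(iii), it is enough to
prove
\begin{equation}\label{goal}
\limsup Q^\circ(\rho)\le(1-y_0)\sqrt{v_1/v_0}.
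\end{equation}
Normal minimaxity gives $Q\le4$ by the triangle inequality, and then
$Q\le1-y+o(1)$ uniformly in the parameter by Lemma \ref{pythagoras}.

Split $\nu=\nu_++\nu_-$ according to the sign of $z$, and split $\Gamma$, $Q$
and $Q^\circ$ correspondingly. Given $x\ge0$, apply \eqref{convolution} at the
parameter $\rho'$ with $x(\rho')=x$. By Lemma \ref{CLT}(i), $x(V)-x$ is tight
uniformly in $x$, so \eqref{local} and $Q\le4$ give $\int_x^{x+1}\nu\le C$. Thus
Lemma \ref{CLT}(ii) applies to $\nu_+$.

For $\nu_-$ we use the fact that $\Gamma_-$ is nonincreasing on $[0,\infty)$.
Let $\Pi_\rho(v)=E^\circ[\tau^2;|V|\le v]$. On the sphere $\tau$ is an even
concave function of $U_1$. Hence $I_\rho=\{t:|\rho+t|\le v\tau(t)\}$ is an
interval, possibly empty, and $(t_1-t_2)/2\in I_0$ whenever $t_1,t_2\in I_\rho$.
So $I_\rho$ is no longer than the symmetric interval $I_0$. Since
$\tau^2g^\circ$ is even and unimodal, $\Pi_\rho\le\Pi_0$. At $\rho=0$ the
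variable $V$ does not involve the length of the error, so the sphere and the
normal law give the same value in \eqref{convolution}. Consequently
\begin{equation}\label{left1}
Q_-^\circ(\rho)\le Q_-^\circ(0)=Q_-(0)\le4.
\end{equation}
For $v\le1$ we also have $\Pi_0(v)\ge cv$ with $c>0$, and
$\Pi_\rho(v)\le Cve^{-(\rho-2)^2/8}$ when $\rho\ge2$. With \eqref{left1} and the
monotonicity of $\Gamma_-$, these bounds have two consequences. First,
$\Gamma_-\le C$ on $[x(1),\infty)$, where $x(1)\to0$. Second, the event
$|V|\le1$ contributes $o(1)$ to $Q_-^\circ(\rho)$ if $\rho\to\infty$.

If $x_0>0$ then $\rho\to\infty$. If $x_0<\infty$ then $y_0=0$, so that
$v_0=v_1=v_*$ and $x(V)\to x_0$ in probability. Hence, for any fixed $x'$ with
$0<x'<x_0$,
\begin{equation}\label{left2}
Q_-^\circ(\rho)\le\Gamma_-(x')+o(1).
\end{equation}
There are now three cases.

If $x_0=\infty$, log-concavity gives
$\Gamma_-(x')\le\Gamma_-(1)k(-x')/k(-1)\le Ce^{-x'}$ for $x'\ge1$. So
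$Q_-^\circ(\rho)\to0$ by \eqref{left2}. Since
$g_{v_0}\le\sqrt{v_1/v_0}\,g_{v_1}$, Lemma \ref{CLT}(ii) gives
$Q_+^\circ(\rho)\le\sqrt{v_1/v_0}\,Q(\rho)+o(1)$, and \eqref{goal} follows.

If $0<x_0<\infty$, take $0<x''<x'<x_0$ and $\rho''$ with $x(\rho'')=x''$. By
Lemma \ref{CLT},
\[
\Gamma_-(x')\le Q_-(\rho'')+o(1),\qquad
Q_+^\circ(\rho)\le Q_+(\rho'')+C(x_0-x'')+o(1).
\]
With \eqref{left2} this gives $\limsup Q^\circ(\rho)\le1+C(x_0-x'')$. Let
$x''\uparrow x_0$.

If $x_0=0$, then $Q_+^\circ(\rho)=Q_+(0)+o(1)$, and \eqref{left1} gives
$Q^\circ(\rho)\le Q(0)+o(1)\le1+o(1)$. This completes the proof of \eqref{goal}.

For the lower bound fix $y_0,\eta\in(0,1)$ and put $\rho_0^2=py_0/(1-y_0)$. Let
$\nu$ be constant on $[x(\rho_0)-\eta,x(\rho_0)+\eta]$ and zero elsewhere, with
\[
\int\nu=(1-\eta)(1-y_0)\sqrt{2\pi v_1}.
\]
Set $\phi(w)=c_0+\{pw\nu(z)/n\}^{1/2}$. This function is positive and bounded,
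and it equals $c_0$ for $w>w_0$, where $w_0$ does not depend on $N$.

We check that $\phi\in\mathcal M$ for large $N$. By \eqref{cone} and the
Chernoff bound, there are $C_1,c>0$ such that, for $\rho^2\ge C_1N$,
\[
pQ(\rho)\le CE[\chi^2_N;\chi^2_N\ge\rho^2/(1+w_0)]\le e^{-c\rho^2}.
\]
By \eqref{identity} the normal risk of $\delta_{JS}$ is at most
$p-nc_0(p-2)/(p+\rho^2)$. That of $\delta_\phi$ exceeds it by at most
$2p\sqrt Q+pQ$, so $\Delta(\rho)<0$ in this range. For $\rho^2\le C_1N$,
consider any subsequence along which $y$ converges, necessarily to some $y_1<1$,
and apply Lemmas \ref{pythagoras} and \ref{CLT}(ii). If $y_1=y_0$, then
\[
\limsup\{1+\Delta(\rho)/p\}\le y_0+(1-\eta)(1-y_0)<1.
\]
Otherwise $|x(\rho)-x(\rho_0)|\to\infty$, so $Q(\rho)\to0$ and
$1+\Delta(\rho)/p\to y_1<1$. Hence $\phi\in\mathcal M$ for all large $N$.

For the ball, the same two lemmas give
\[
1+\frac{\Delta^\bullet(\rho_0)}p\to
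y_0+(1-\eta)(1-y_0)\frac{\sqrt{2\pi v_1}}{2\eta}\int_{-\eta}^{\eta}g_{v_0}.
\]
As $\eta\downarrow0$ this tends to $y_0+(1-y_0)\sqrt{v_1/v_0}$. Taking the
supremum over $y_0$ proves the theorem.
\end{proof}

Note: The estimators constructed for Theorems \ref{thmfixed} and \ref{thmprop}
are not claimed to be admissible. Theorem \ref{thmGB}(i) shows that, for
$n\ge2$, the worst-case ratio still exceeds one when $\mathcal M$ is restricted
to estimators admissible under normality. We have not determined its size for
that smaller class.

\end{document}
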